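# Random order can destroy the progressive iterative approximation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive iterative approximation (PIA) converges for every normalized totally positive basis with a nonsingular collocation matrix. If one uniformly chosen control point is adjusted per step, with weight $0<\omega\le2$, the expectation of the iterates still converges. We prove that the iterates themselves need not. For Bézier interpolation of sufficiently high degree $n$ at uniform parameters, the expected size of a nonzero residual grows exponentially for every weight in $[e^{-cn},2]$. For nontriangular banded Toeplitz systems of order $n$, we determine the almost sure rate to leading order as $\omega\to0$ with $n/\log(1/\omega)\to\infty$. It is given by an explicit minimax constant of the symbol, and its sign cannot be read from the eigenvalues. We obtain uniformly well-conditioned totally nonnegative systems on which, for small weights $\omega\ge e^{-cn}$, the simultaneous and cyclic iterations converge while the random iteration diverges almost surely. Versions for tensor-product surfaces are included.

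## 1. Introduction

Progressive iterative approximation constructs a curve or surface by repeatedly adding residuals to control points. Its basic theorem, due to Lin, Bao and Wang [1], states that the interpolatory iteration converges for every normalized totally positive (NTP) basis with a nonsingular collocation matrix. This *PIA property* persists for tensor products [1], for suitable weights [2], and when only a fixed subset of the control points moves [3].

Wu and Liu [4] let the moving subset change at random. They worked with the least-squares method of Deng and Lin [5] and proved that the expectation of the control points converges. A regularized version appears in [6]. Their work raises a question about the basic theorem. Does the PIA property survive randomization, or is the least-squares formulation essential? The argument of [4] suggests that it survives, because the expectation converges in the interpolatory case as well.

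Algebraically, the question concerns randomized Gauss–Seidel relaxation for a nonsymmetric matrix. Convergence is known for positive definite matrices [7, 8] and for generalized diagonally dominant matrices [9]. See [10] for recent rate bounds and [11] for a moment analysis of random asynchronous iterations. Collocation matrices generally belong to neither class.

This paper makes two contributions.

1. **Failure for the Bernstein basis.** Take uniform parameters, a sufficiently high degree $n$, and a weight $e^{-cn}\le\omega\le2$. This range includes the usual weight $1$. The expected residual tends to zero, but its expected norm tends to infinity unless the initial curve already interpolates (Theorem 3.1).

2. **The almost sure rate for Toeplitz systems.** For a nontriangular banded Toeplitz matrix with symbol $a$, put
$$g=\min_{R>0}\ \max_{|z|=R}\big(-\operatorname{Re}a(z)\big).$$
As $\omega\to0$ and $n/\log(1/\omega)\to\infty$, the almost sure exponential rate per step is $(g+o(1))\omega/n$ (Theorem 4.1). No symmetry, dominance or positivity is assumed. There are NTP bases with $g>0$, including some that diverge almost surely with weight $1$.

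In both cases the mean iteration amplifies certain residuals while moving them elsewhere, and the random fluctuations return part of the amplified residual to its origin. Related mechanisms are known in fluid dynamics: noise-sustained convective instability [12] and the destabilization of nonnormal systems by fluctuating coefficients [13]. Instabilities that no exponential weight removes are studied by Sandstede and Scheel [14]. We know of no earlier versions of the two results above.

Section 2 describes the method. Sections 3 and 4 treat the Bernstein basis and Toeplitz systems. Section 5 gives examples, and Section 6 concludes.

## 2. The randomized interpolatory PIA method

### 2.1. The case of curves

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. A basis $\{\mu_j\}$ is NTP if it sums to one and its collocation matrices at increasing parameters are TN. We use [15] for standard facts about such matrices.

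Let data $q_i$ be given at increasing parameters $t_i$. A curve with control points $p_j^{(k)}$ has residuals
$$r_i^{(k)}=q_i-\sum_j\mu_j(t_i)p_j^{(k)}.$$
The coordinates do not interact, so we take scalar data.

Fix a set of $N\ge2$ adjustable indices. Let $B=(\mu_j(t_i))$ and $r^{(k)}$ be restricted to this set. Ordinary PIA adds $\omega r_i^{(k)}$ to every adjustable $p_i^{(k)}$. The *randomized iteration* does so for one index $i_k$, where $i_0,i_1,\dots$ are independent and uniform. With $E_i=e_ie_i^T$, it reads
$$r^{(k+1)}=(I-\omega BE_{i_k})\,r^{(k)}.\tag{2.1}$$
We also use (2.1) for general real matrices $B$.

**Remark 2.1.** Independence gives
$$\mathbb E\,r^{(k)}=\Big(I-\frac{\omega}{N}B\Big)^kr^{(0)}.$$
For an NTP basis with $B$ nonsingular, the eigenvalues of $B$ lie in $(0,1]$. Hence, for $0<\omega\le2$, the iteration converges in expectation in the sense of [4].

### 2.2. The case of surfaces

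For a tensor-product surface, we choose an index pair uniformly from a product of two index sets. Equation (2.1) holds with $B$ replaced by the Kronecker product of the two collocation matrices. Eigenvalues multiply, so Remark 2.1 remains valid.

## 3. Divergence analysis for the Bernstein basis

### 3.1. The case of curves

Let all $n+1$ control points be adjustable, and let
$$b_{ij}=\binom nj\Big(\frac in\Big)^j\Big(1-\frac in\Big)^{n-j},\qquad 0\le i,j\le n.$$
As usual, the initial control points are the data. Every residual then lies in
$$X=\{r:r_0=r_n=0\},$$
and choosing the index $0$ changes nothing. The initial residual vanishes only when the data are affine in $i$.

**Theorem 3.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $e^{-cn}\le\omega\le2$ and $r^{(0)}\ne0$, then*
$$\mathbb E\,r^{(k)}\to0,\qquad\text{but}\qquad \liminf_{k\to\infty}\frac1k\log\mathbb E\|r^{(k)}\|_\infty>0.$$

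The proof needs an estimate for the eigenvectors of $B$. Move the parameters to $x_j=-1+2j/n$. Then $B$ represents, through values at these nodes, the Bernstein operator
$$\mathcal Bv(x)=\sum_{j=0}^n\binom nj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{n-j}v(x_j).$$
By Cooper and Waldron [16], for $2\le\ell\le n$ this operator has the simple eigenvalue
$$\lambda_\ell=\prod_{i<\ell}(1-i/n).$$
The corresponding monic eigenpolynomial $v_\ell$ has degree $\ell$. All its zeros lie in $[-1,1]$, and they include $\pm1$. The node values of $v_2,\dots,v_n$ form a basis of $X$.

**Lemma 3.2.** *There is $\theta\in(0,1/4)$ such that, for all large $n$ and $\ell=\lfloor\theta n\rfloor$,*
$$\max_j|v_\ell(x_j)|\ge2^{-\ell}e^{7\theta^2n}.$$

**Proof.** Suppose that for every $\theta$ the inequality fails along a sequence of $n$. Write $v=v_\ell$. Pass to a subsequence on which the normalized zero counting measures of $v$ converge to a probability measure $\nu_\theta$ on $[-1,1]$. Define
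$$U(\xi)=\int\log(\xi-y)\,d\nu_\theta(y),\qquad H(\zeta)=\int\log|1-2y\zeta+\zeta^2|\,d\nu_\theta(y)$$
for $\xi>1$ and $|\zeta|<1$. The function $H$ is harmonic, $H(0)=0$, and
$$H(\zeta)=\lim\frac1\ell\log\Big|(2\zeta)^\ell v\Big(\frac{\zeta+\zeta^{-1}}2\Big)\Big|.$$
Fix $\rho\in(3/4,1)$ with $\log\frac{3}{4(1-\rho^2)}>240$. We derive incompatible estimates for $H(\rho)-H(1/2)$ as $\theta\to0$.

*Step 1: an upper bound.* The monic orthogonal polynomials for the uniform probability measure on the nodes satisfy [17]
$$Q_{m+1}=xQ_m-\beta_mQ_{m-1},\qquad \beta_m=\frac{m^2((n+1)^2-m^2)}{n^2(4m^2-1)},\qquad \|Q_m\|_2^2=\beta_1\cdots\beta_m.$$
Write $4\beta_m=1+\epsilon_m$. For $m\le\ell$ we have $4\beta_m\ge1/2$, and
$$S:=\sum_{m\le\ell}|\epsilon_m|\le C(1+\theta^3n).$$
Thus $\|Q_m\|_2\ge2^{-m}e^{-S}$.

The polynomials $F_m(\zeta)=(2\zeta)^mQ_m((\zeta+\zeta^{-1})/2)$ satisfy $F_0=1$, $F_1=1+\zeta^2$ and
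$$F_{m+1}-F_m=\zeta^2(F_m-F_{m-1})-\epsilon_m\zeta^2F_{m-1}.$$
With $K=(1-\rho^2)^{-1}$, summation gives
$$|F_m|\le K\Big(1+\sum_{1\le i<m}|\epsilon_i||F_{i-1}|\Big),\qquad |\zeta|\le\rho.$$
By Gronwall's inequality, $|F_m|\le Ke^{KS}$ there.

The coefficient of $Q_m$ in $v$ has modulus at most $\max_j|v(x_j)|/\|Q_m\|_2$. Our assumption therefore gives
$$\Big|(2\zeta)^\ell v\Big(\frac{\zeta+\zeta^{-1}}2\Big)\Big|\le(\ell+1)Ke^{(K+1)S+7\theta^2n}.$$
For small $\theta$, it follows that $H\le8\theta$ on $|\zeta|\le\rho$. Harnack's inequality for $8\theta-H$ on the disc of radius $3/4$ gives $H(1/2)\ge-32\theta$. Hence
$$H(\rho)-H(1/2)\le40\theta.\tag{3.1}$$

*Step 2: the limit of the eigenvalue equation.* Put $\Omega(z)=\prod_j(z-x_j)$. For $u>0$ and $\xi>1$, the residue theorem gives
$$\lambda_\ell v(\coth u)=\mathcal Bv(\coth u)=\frac{n!}{n^n\sinh^nu}\,\frac1{2\pi i}\int_{\xi-i\infty}^{\xi+i\infty}e^{nuz}\frac{v(z)}{\Omega(z)}\,dz.\tag{3.2}$$
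Let $\xi$ range over $J=[(\rho+\rho^{-1})/2,\,5/4]$. Take $\theta$ so small that $\theta(\xi+1)^2/(\xi-1)^2\le1/2$ on $J$.

The functions $\Psi_n=n^{-1}\log(v/\Omega)$ converge locally uniformly in $\operatorname{Re}z>1$ to $\Psi=\theta U-V$, where
$$V(z)=\frac12\int_{-1}^1\log(z-y)\,dy,\qquad V'(z)=\operatorname{arcoth}z.$$
On $J$ we have $\Psi'<0<\Psi''$. Choose $u=-\Psi_n'(\xi)$ in (3.2), so that $\xi$ is a saddle point. The modulus of the integrand at $\xi+iy$, divided by its value at $\xi$, is at most
$$\Big(1+\frac{y^2}{(\xi-1)^2}\Big)^{\ell/2}\Big(1+\frac{y^2}{(\xi+1)^2}\Big)^{-(n+1)/2}\le\Big(1+\frac{y^2}{(\xi+1)^2}\Big)^{-n/4}.$$
Rescale $y$ by $\sqrt n$ and apply dominated convergence. The integral in $y$ of the normalized integrand is asymptotic to $\sqrt{2\pi/(n\Psi''(\xi))}$.

Now take logarithms in (3.2), divide by $n$, and use $V(\coth u)=u\coth u-\log\sinh u-1$. The result is
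$$-\int_0^\theta\log(1-s)\,ds=\Psi(x)-\Psi(\xi)-\Psi'(\xi)(x-\xi),\tag{3.3}$$
where $x>1$ is determined by $V'(x)=V'(\xi)-\theta U'(\xi)$.

*Step 3: expansion in $\theta$.* Each derivative of $U$ is bounded near $J$, uniformly in $\theta$. Put $\kappa=\xi^2-1$, so that $V''=-1/\kappa$ and $V'''=2\xi/\kappa^2$. Then
$$x-\xi=\theta\kappa U'+\theta^2\xi\kappa U'^2+O(\theta^3).$$
Substituting in (3.3) and dividing by $\theta^2/2$ yields
$$1+\frac\theta3=\kappa U'^2+\theta\Big(\frac43\xi\kappa U'^3+\kappa^2U'^2U''\Big)+O(\theta^2).$$
Since $U'>0$, we get $U'\to\kappa^{-1/2}$ uniformly on $J$. Since $U'''$ is bounded, also $U''\to-\xi\kappa^{-3/2}$ uniformly. Inserting these limits in the bracket gives
$$U'=\frac1{\sqrt\kappa}+\frac\theta6\Big(\frac1{\sqrt\kappa}-\frac\xi\kappa\Big)+o(\theta).$$
For $0<\zeta<1$ and $\xi=(\zeta+\zeta^{-1})/2$, we have $H(\zeta)=U(\xi)-\operatorname{arcosh}\xi+\log2$. Integration over $J$ gives
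$$H(\rho)-H(1/2)=\frac\theta6\log\frac3{4(1-\rho^2)}+o(\theta).$$
This contradicts (3.1). ∎

**Proof of Theorem 3.1.** The first assertion is Remark 2.1. Put $h=\omega/(n+1)$. For interior indices $u,v$ and an integer $s\ge0$, define
$$g_{vu}(s)=\big((I-hB)^sB\big)_{vu}.$$
We call $h|g_{vu}(s)|$ the *gain* of a link from $u$ to $v$ with waiting time $s$.

*Step 1: chains of links bound the expected residual.* Let $\chi_u(i)=\mathbf 1_{\{i=u\}}-\mathbf 1_{\{i=0\}}$. For $r\in X$ and a uniform index $i$,
$$\mathbb E\big[\chi_u(i)(I-\omega BE_i)r\big]=-hr_uBe_u.$$
Take interior indices $u_0,\dots,u_d$ and waiting times $s_1,\dots,s_d$. Divide the first $k=\sum_\nu(1+s_\nu)$ steps into stretches of lengths $1+s_\nu$. For each $\nu$, multiply $r^{(k)}_{u_d}$ by $\chi_{u_{\nu-1}}$ evaluated at the first index drawn in stretch $\nu$. Independence and $|\chi_u|\le1$ give
$$\mathbb E|r^{(k)}_{u_d}|\ge|r^{(0)}_{u_0}|\prod_{\nu=1}^dh|g_{u_\nu u_{\nu-1}}(s_\nu)|.\tag{3.4}$$

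It suffices to find a closed chain with total gain greater than one. Indeed, all interior entries of $B$ are positive, so we can enter the chain from any index with nonzero residual and then repeat it. This gives exponential growth along an arithmetic progression of $k$. The inequality $\|r^{(k+1)}\|_\infty\le3\|r^{(k)}\|_\infty$ extends it to all $k$.

*Step 2: an amplifying link.* Take $\theta$ and $\ell$ from Lemma 3.2, and put $m=\lceil\theta^2n\rceil$. Let $P$ be the spectral projector of $B|_X$ for $\lambda_\ell$.

Multiply the monic Chebyshev polynomial of degree $\ell-2m$ by $\prod_{\nu<m}(x^2-x_\nu^2)$. The product is monic of degree $\ell$ and is bounded by $2^{1-\ell+2m}$ on $[-1,1]$. It vanishes at the nodes with indices outside $[m,n-m]$, and $P$ maps it to $v_\ell$. Hence there are an interior index $i$ and an index $j\in[m,n-m]$ with
$$|P_{ij}|\ge\frac{e^{7\theta^2n}}{2n\,4^m}.$$

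Put $z_\nu=1-h\lambda_\nu$ and form the Blaschke product
$$W(z)=\prod_{2\le\nu\le n,\ \nu\ne\ell}\frac{z-z_\nu}{1-z_\nu z}=\sum_{s\ge0}W_sz^s.$$
The spectral decomposition gives
$$\sum_sW_sg_{ij}(s)=\lambda_\ell P_{ij}W(z_\ell).$$
The mean of $|W'|$ on the unit circle is the degree of $W$. Hardy's inequality $\sum_s|f_s|/(s+1)\le\pi\|f\|_{H^1}$ [18], applied to $f=W'$, therefore gives $\sum_s|W_s|\le\pi n$.

For large $n$ we have $|\log(\lambda_\nu/\lambda_\ell)|\ge\theta|\nu-\ell|/4$. Consequently,
$$|W(z_\ell)|\ge\prod_{\nu\ne\ell}\frac{|\lambda_\nu-\lambda_\ell|}{\lambda_\nu+\lambda_\ell}\ge\prod_{\nu\ge1}\tanh^2(\nu\theta/8)>0.$$
Also $\lambda_\ell\ge e^{-\theta^2n}$ and $\log4<1.4$. Thus, for large $n$, some $s$ satisfies
$$|g_{ij}(s)|\ge e^{4.5\,\theta^2n}.\tag{3.5}$$

*Step 3: the return from $i$ to $j$.* We use links with waiting time zero, for which $g_{vu}(0)=b_{vu}$. The standard binomial estimate is
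$$b_{vu}\ge(n+1)^{-1}e^{-nD(u/n\,\|\,v/n)},$$
where the relative entropy satisfies $D(x\|y)\le(x-y)^2/(y(1-y))$. For $v\in[m,n-m]$, this gives
$$b_{vu}\ge\frac1{n+1}\exp\Big(-\frac{2(u-v)^2}{\theta^2n}\Big).$$

First move from $i$ to the nearest index in $[m,n-m]$. The exponential factor is at least $e^{-2\theta^2n}$. Then reach $j$ by $M=\lceil8\theta^{-4}\rceil$ links inside $[m,n-m]$, each of length at most $2n/M$. Their exponential factors have product at least $e^{-\theta^2n}$.

Together with (3.5), this is a closed chain of $M+2$ links. Since $M$ is fixed, its gain is at least $\omega^{M+2}e^{\theta^2n}$ for large $n$. The choice $c=\theta^2/(M+3)$ completes the proof. ∎

**Remark 3.3.** Step 2 is valid for every $0<h\le1$. With $h=1$ it shows that $\sup_s\|(I-B)^s\|_\infty$ grows at least exponentially with $n$. Thus ordinary PIA for Bézier curves can have very large transient residuals before it converges.

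### 3.2. The case of surfaces

**Theorem 3.4.** *The conclusion of Theorem 3.1 holds for tensor-product Bézier patches of sufficiently large bidegree $(n,n)$, with uniform parameters and $e^{-cn}\le\omega\le2$, provided that the initial residual is nonzero somewhere on the boundary.*

**Proof.** The residuals on an edge change only when a control point on that edge is selected. They therefore follow the curve iteration with additional idle steps. The preceding proof applies with $h=\omega/(n+1)^2$, which changes the gain of the closed chain by a fixed power of $n+1$. ∎

## 4. Convergence analysis for Toeplitz systems

### 4.1. The case of curves

Let $B=(a_{i-j})_{i,j=1}^n$ have the symbol
$$a(z)=\sum_{l=-p}^qa_lz^l,\qquad a_l\in\mathbb R,\quad p,q\ge1,\quad a_{-p}a_q\ne0.$$
Define
$$g(R)=\max_{|z|=R}\big(-\operatorname{Re}a(z)\big),\qquad g=\min_{R>0}g(R).$$
The function $g(R)+\operatorname{Re}a$ is nonnegative on $|z|=R$, so its Fourier coefficients are bounded by its mean:
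$$|a_lR^l+a_{-l}R^{-l}|\le2(g(R)+a_0),\qquad l\ne0.\tag{4.1}$$
Thus $g(R)\to\infty$ as $R\to0$ or $R\to\infty$, and the minimum is attained at some $R_0$.

Put $D_R=\operatorname{diag}(R^i)$ and $\|r\|_R=\|D_Rr\|_2$. Conjugating (2.1) by $D_R$ replaces $a(z)$ by $a(Rz)$ and does not change exponential rates. The symmetric part of $D_RBD_R^{-1}$ is at least $-g(R)I$. In particular, $\|e^{-tB}\|_R\le e^{g(R)t}$ for $t\ge0$.

**Theorem 4.1.** *Let $B$ be as above.*

(i) *Put $\beta=\sum_la_l^2R_0^{2l}$. For all $n$ and $\omega>0$,*
$$\mathbb E\|r^{(k)}\|_{R_0}^2\le\Big(1+\frac\omega n(2g+\beta\omega)\Big)^k\|r^{(0)}\|_{R_0}^2.$$
*If $g<0$ and $\omega<2|g|/\beta$, the iteration therefore converges in mean square and almost surely for every $n$.*

(ii) *For each $\varepsilon>0$ there are $c,\omega_0>0$, depending only on $a$ and $\varepsilon$, such that the following holds. If $e^{-cn}\le\omega\le\omega_0$ and $r^{(0)}\ne0$, then almost surely*
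$$(g-\varepsilon)\frac\omega n\le\liminf_{k\to\infty}\frac{\log\|r^{(k)}\|}k\le\limsup_{k\to\infty}\frac{\log\|r^{(k)}\|}k\le(g+\varepsilon)\frac\omega n.$$

(iii) *If $g>0$, there is $c>0$ such that, for all large $n$ and every $\omega\ge e^{-cn}$, the quantity $\mathbb E\|r^{(k)}\|^2$ grows exponentially whenever $r^{(0)}$ lies outside a certain proper subspace.*

The main assertion is the lower bound in (ii). We prepare for it with three lemmas.

Let each index be updated at the rings of an independent Poisson clock of rate $1/\omega$. The successive indices are independent and uniform, so this is (2.1) in continuous time. Write $\Phi(s,t)$ for the product of the update matrices over $(s,t]$, and $r(t)=\Phi(0,t)r(0)$. Then $\mathbb E\Phi(s,t)=e^{-(t-s)B}$.

Fix a compact interval $\mathcal R\subset(0,\infty)$ containing $R_0$, with $g(R)\ge g+1$ at both endpoints. Unless stated otherwise, constants below are independent of $n$, $\omega$ and $R\in\mathcal R$.

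**Lemma 4.2.** *For $R\in\mathcal R$ and $\omega t\le1$,*
$$\mathbb E\|(\Phi(0,t)-e^{-tB})x\|_R^2\le C\omega t\,e^{2g(R)t}\|x\|_R^2.$$

**Proof.** Let $r(0)=x$, and let $\widetilde N_i$ be the compensated clock at $i$. Variation of constants gives
$$r(t)=e^{-tB}x-\omega\sum_i\int_0^tr_i(s-)\,e^{-(t-s)B}Be_i\,d\widetilde N_i(s).$$
By the martingale isometry,
$$\mathbb E\|r(t)-e^{-tB}x\|_R^2\le C\omega\int_0^te^{2g(R)(t-s)}\,\mathbb E\|r(s)\|_R^2\,ds.$$
Gronwall's inequality gives $\mathbb E\|r(s)\|_R^2\le e^{(2g(R)+C\omega)s}\|x\|_R^2$. Substitute this bound in the integral. ∎

Let $G_t(y)$ be the coefficient of $z^y$ in $a(z)e^{-ta(z)}$. The next lemma finds one scaling in which nearly maximal growth occurs both to the left and to the right.

**Lemma 4.3.** *For every large $T$ there are $R\in\mathcal R$ and integers $y_-\le0\le y_+$, with $|y_\pm|\le C_1T$, such that*
$$|G_T(y_\pm)|R^{y_\pm}\ge T^{-C}e^{g(R)T}.$$

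**Proof.** Put $M_T(R)=\max_y|G_T(y)|R^y$. Cauchy's estimate gives $M_T(R)\le Ce^{g(R)T}$.

Consider an arc of length $1/T$ on $|z|=R$ around a maximum of $-\operatorname{Re}a$. On this arc, $|e^{-Ta}|\ge C^{-1}e^{g(R)T}$. Factoring $z^pa(z)$ shows that $|a|\ge C^{-1}T^{-p-q}$ on at least half of the arc. Parseval's identity yields
$$\sum_y|G_T(y)|^2R^{2y}\ge T^{-C}e^{2g(R)T}.$$

Cauchy's estimate on the circles of radii $eR$ and $R/e$ gives $|G_T(y)|R^y\le e^{CT-|y|}$. For a suitable $C_1$, the terms with $|y|>C_1T$ are therefore negligible. Hence $M_T(R)\ge T^{-C}e^{g(R)T}$, and every maximizing $y$ satisfies $|y|\le C_1T$.

These bounds show that, for large $T$, the minimum of $M_T$ on $\mathcal R$ is attained at an interior point $R$. There the maximizing integers cannot all be positive or all be negative. Otherwise a small change of $R$ would lower $M_T$. ∎

The last lemma controls cancellation between the amplified part of a residual and the rest.

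**Lemma 4.4.** *Let $f$ be a real function of the clocks. Let $f^+$ be its value after one ring is added at a fixed index $j$, at an independent uniform time in $[0,\sqrt\omega]$. If $A>0$ and $\mathbb P(f^+-f<A)\le\delta$, then*
$$\mathbb P(|f|\le A)\le2\omega^{1/4}+5\delta.$$

**Proof.** The number $Z$ of rings at $j$ in this interval is Poisson with mean $\Lambda=\omega^{-1/2}$. Let $\psi(x)$ be $x/(2A)$ truncated to $[-1,1]$. The Mecke formula [19, Theorem 4.1] gives $\mathbb E[Z\psi(f)]=\Lambda\,\mathbb E\psi(f^+)$. Therefore
$$\mathbb E[\psi(f^+)-\psi(f)]\le\Lambda^{-1}\mathbb E|Z-\Lambda|\le\omega^{1/4}.$$
The difference on the left is always at least $-2$. When $f^+-f\ge A$ it is nonnegative, and it is at least $1/2$ if also $|f|\le A$. Its expectation is thus at least $\frac12(\mathbb P(|f|\le A)-\delta)-2\delta$. ∎

**Proof of Theorem 4.1.** After conjugation by $D_{R_0}$, one step satisfies
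$$\mathbb E\|(I-\omega BE_i)r\|_2^2=\|r\|_2^2-\frac{2\omega}nr^TBr+\frac{\omega^2}n\sum_ir_i^2\|Be_i\|_2^2.$$
This gives the inequality in (i). Markov's inequality and the Borel–Cantelli lemma give the almost sure assertion in (i) and the upper bound in (ii).

For the lower bound, take $\omega$ small and put
$$T=(2+8/\varepsilon)\log(1/\omega).$$
Assume $n\ge C_2T$ with $C_2$ large. This is the condition $\omega\ge e^{-cn}$. Conjugate by $D_R$, with $R$ from Lemma 4.3. Put $\gamma=g(R)\ge g$, and keep the names $B$, $a_l$, $G_t$ and $r$ for the rescaled objects. Set
$$\alpha=\sum_l|a_l|,\qquad w=\max(p,q),\qquad \eta=\frac1{8w},\qquad m=\lceil32w\rceil.$$
With $o=(n+1)/2$, define
$$d(i)=\big(|i-o|-n/4\big)_+,\qquad F(r)=\max_i\omega^{\eta d(i)}|r_i|.$$
Fix $r(0)\ne0$ and an index $j$ attaining this maximum.

*Step 1: choice of a target.* We choose an index $i$, a time $t$ and a number $G$ such that
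$$\mathbb P\Big(\frac{(\Phi(s,t)Be_j)_i}{G}<\frac12\Big)\le\sqrt\omega\qquad(0\le s\le\sqrt\omega).\tag{4.2}$$

Suppose first that $d(j)\le mw$. Choose $y\in\{y_-,y_+\}$ with $y(o-j)\ge0$, and set
$$i=j+y,\qquad t=T,\qquad G=G_T(y).$$
Then $d(i)\le d(j)$ and $|G|\ge T^{-C}e^{\gamma T}$.

The index $j$ is at distance at least $n/5$ from the ends. Comparing power series, we obtain, for $0\le u\le T$,
$$\big|(Be^{-uB})_{ij}-G_u(y)\big|\le2\alpha\sum_{l\ge n/(5w)-1}\frac{(\alpha T)^l}{l!}\le e^{(\gamma-1)T}.$$
Also $|G_{T-s}(y)-G_T(y)|\le Cs\,e^{\gamma T}$. The numerator in (4.2) thus has mean within $|G|/4$ of $G$. By Lemma 4.2, its variance is at most $\omega T^CG^2$. Chebyshev's inequality proves (4.2).

Suppose next that $d(j)>mw$. Take $i=j+mq$ if $j<o$, and $i=j-mp$ otherwise. Then $d(i)\le d(j)-m/2$. When $i=j+mq$, the entry $(B^l)_{ij}$ vanishes for $l<m$ and equals $a_q^m$ for $l=m$. Hence, uniformly in $j$ and $n$,
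$$(Be^{-tB})_{ij}=a_q^m\frac{(-t)^{m-1}}{(m-1)!}+O(t^m).$$
The other direction is the same with $a_{-p}$. For a fixed small $t=t_0>0$, the number $G=(Be^{-t_0B})_{ij}$ therefore satisfies $|G|\ge c_0>0$. Lemma 4.2 again gives (4.2).

*Step 2: growth with high probability.* By the choice of $j$,
$$|r_l(0)|\le\omega^{-\eta|l-j|}|r_j(0)|\quad\text{for all }l.$$
Replace each update matrix by $I+\omega|B|E_l$, where $|B|$ is taken entrywise. The resulting product $\overline\Phi$ has mean $e^{s|B|}$, and $|\Phi(0,s)-I|\le\overline\Phi-I$ entrywise. For $s\le\sqrt\omega$, it follows that
$$\mathbb E|r_j(s)-r_j(0)|\le\big(e^{s\alpha\omega^{-1/8}}-1\big)|r_j(0)|\le C\omega^{3/8}|r_j(0)|.$$

An additional ring at $j$ at time $s$ changes $r_i(t)$ by exactly
$$-\omega\,r_j(s)\,(\Phi(s,t)Be_j)_i.$$
Outside an event of probability $C\omega^{3/8}$, this change has a fixed sign and modulus at least $A=\omega|r_j(0)G|/4$. Lemma 4.4, applied to $r_i(t)$ or its negative, shows that
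$$\mathcal E=\{|r_i(t)|\le A\}\quad\text{satisfies}\quad \mathbb P(\mathcal E)\le3\omega^{1/4}.$$

Outside $\mathcal E$, the ratio $F(r(t))/F(r(0))$ is at least $\frac14\omega T^{-C}e^{gT}$ in the first case of Step 1. It is at least $c_0/(4\omega)$ in the second. For small $\omega$, both cases give
$$\log\frac{F(r(t))}{F(r(0))}\ge(g-\varepsilon)t+2\qquad\text{outside }\mathcal E.\tag{4.3}$$

*Step 3: the loss on $\mathcal E$.* For $\omega|a_0|\le1/2$, the inverse of an update is
$$I+\frac{\omega}{1-\omega a_0}BE_l,$$
which is dominated entrywise by $I+2\omega|B|E_l$. Express $r_j(0)$ through $r(t)$ and use this domination. We obtain a random variable $Y\ge1$ with
$$F(r(0))\le Y\,F(r(t)),\qquad \mathbb EY\le e^{2\alpha t\omega^{-1/8}}.$$
By Jensen's inequality,
$$\mathbb E[\mathbf 1_{\mathcal E}\log Y]\le\mathbb P(\mathcal E)\log\frac{\mathbb EY}{\mathbb P(\mathcal E)}=O(\omega^{1/8}T)=o(1).$$
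Also $T\,\mathbb P(\mathcal E)=o(1)$. Combining these estimates with (4.3) gives
$$\mathbb E\log F(r(t))\ge\log F(r(0))+(g-\varepsilon)t.\tag{4.4}$$

*Step 4: iteration.* Restart the construction at time $t$, and repeat. This gives stopping times $\tau_l$ whose increments belong to $\{t_0,T\}$.

For fixed $n$ and $\omega$, a ring changes $\log F$ by a bounded amount. The increments of $\log F(r(\tau_l))$ therefore have bounded conditional second moments. By (4.4) and the strong law for martingale differences,
$$\liminf_{l\to\infty}\tau_l^{-1}\log F(r(\tau_l))\ge g-\varepsilon\qquad\text{almost surely}.$$
Almost surely, the number of rings up to time $t$ is asymptotic to $nt/\omega$. In particular, only $o(l)$ rings occur between $\tau_l$ and $\tau_{l+1}$. This proves (ii).

*Proof of (iii).* On symmetric matrices $P$, define
$$\mathcal T_\omega P=\mathbb E\big[(I-\omega BE_i)^TP(I-\omega BE_i)\big]=P+\frac\omega n\mathcal L_\omega P,$$
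where
$$\mathcal L_\omega P=-B^TP-PB+\omega\operatorname{Diag}(B^TPB).$$
Apply (ii) with $\varepsilon=g/2$ and the weight $\omega_1=e^{-cn}$. It implies that $\mathcal T_{\omega_1}$ has spectral radius greater than one.

This map preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, $\mathcal L_{\omega_1}P=\lambda P$ for some $\lambda>0$ and some nonzero $P\succeq0$. For $\omega\ge\omega_1$ we have $\mathcal L_\omega P\succeq\lambda P$. Thus $\mathbb E[(r^{(k)})^TPr^{(k)}]$ grows exponentially unless $r^{(0)}\in\ker P$. ∎

### 4.2. The case of surfaces

Let $B$ be the Kronecker product of two $n\times n$ matrices of the preceding type, with symbols $a^{(1)}$ and $a^{(2)}$. Define
$$g=\min_{R_1,R_2>0}\ \max_{|z_1|=R_1,\ |z_2|=R_2}\Big(-\operatorname{Re}\big[a^{(1)}(z_1)a^{(2)}(z_2)\big]\Big).$$

**Theorem 4.5.** *For each $\varepsilon>0$ there are $c,\omega_0>0$, depending only on the symbols and $\varepsilon$, such that the following holds. If $e^{-c\sqrt n}\le\omega\le\omega_0$ and $r^{(0)}\ne0$, then almost surely every limit point of $k^{-1}\log\|r^{(k)}\|$ lies between $(g-\varepsilon)\omega/n^2$ and $(g+\varepsilon)\omega/n^2$.*

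**Proof.** Use multi-indices and Euclidean distances in the preceding proof. Let $o$ be the centre of the square, and let $w$ be the largest length of an exponent of the product symbol. Three places need attention.

First, the product symbol has a nonzero corner coefficient in each open quadrant. By (4.1), $g(R)\to\infty$ as $|\log R|\to\infty$, so $\mathcal R$ can be a rectangle with $g(R)\ge g+1$ on its boundary. The proof of Lemma 4.3 applies on a product of two arcs. At the interior minimum of $M_T$, every vector $u$ admits a maximizing $y$ with $y\cdot u\ge0$.

Second, when $d(j)\le mw$, use such a $y$ with $u=o-j$. Then $|j+y-o|^2\le|j-o|^2+|y|^2$, and hence
$$d(j+y)\le d(j)+2|y|^2/n\le d(j)+1$$
provided that $n\ge C_2T^2$. This is the stated condition on $\omega$. The additional factor $\omega^\eta$ does not affect (4.3).

Third, when $d(j)>mw$, take a corner exponent $v$ whose two components point towards $o$, and put $i=j+mv$. Since $v\cdot(o-j)\ge|o-j|$, we have $d(i)\le d(j)-m/2$ for large $n$. The only path of at most $m$ steps from $j$ to $i$ repeats $v$, and it stays in the square. The short-time expansion in Step 1 therefore holds with $a_v^m$.

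The other estimates are unchanged, and the total clock rate is now $n^2/\omega$. ∎

## 5. Examples

Suppose that $a(1)=1$ and that $a$ is a positive multiple of a product of factors $1+\rho z^{\pm1}$ with $\rho>0$. Its bi-infinite Toeplitz matrix is stochastic and TN. By the Cauchy–Binet formula, every finite principal section $B$ is nonsingular.

Such a section comes from an NTP basis. Add together the columns with indices at most $0$, and likewise those with indices at least $n+1$. Keep rows $1,\dots,n$ and one distant row on each side. The result is a nonsingular stochastic TN matrix with interior block $B$. Piecewise linear interpolation of its columns gives the basis. We adjust the interior control points.

**Example 5.1 (a well-conditioned problem).** Let
$$a(z)=\frac{(1+\rho/z)(1+\rho z)^3}{(1+\rho)^4}.$$
For $\rho=1$ we have $a(-R)<0$ whenever $R\ne1$. On the unit circle, $a(e^{i\phi})=\cos^4(\phi/2)e^{i\phi}$ has negative real part at $\phi=2\pi/3$. Hence $g>0$. By (4.1), $g$ is continuous in $\rho$ near $1$, so we can fix $\rho<1$ with $g>0$.

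This symbol has no zero on the unit circle and has winding number zero. The finite section theorem [20] then shows that the condition numbers of $B$ are bounded independently of $n$.

For $0<\omega\le1$, ordinary PIA converges, and so does the expectation of the random iteration. The cyclic iteration in the order $1,\dots,n$ also converges. To see this, split $B=L+a_0I+U$ into its strictly lower, diagonal and strictly upper parts. The sweep matrix is $I-(L+I/\omega)^{-1}B$, and
$$B^{-1}(L+I/\omega)=I+B^{-1}\big((1/\omega-a_0)I-U\big).$$
Here $U$ has only one diagonal. After conjugation by $\operatorname{diag}((-1)^i)$, both factors in the last product are TN. The product thus has eigenvalues $\nu\ge0$, and the sweep has eigenvalues $\nu/(1+\nu)\in[0,1)$.

Nevertheless, by Theorem 4.1, the random iteration diverges almost surely for $e^{-cn}\le\omega\le\omega_0$ and every nonzero initial residual.

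**Example 5.2 (weight one).** Replace the preceding symbol by $a(Rz)/a(R)$. This again comes from an NTP basis. Weight $1$ for the new matrix is diagonally equivalent to weight $1/a(R)$ for the old one. Fix $R$ so large that $1/a(R)\le\omega_0$. Then unweighted randomized PIA diverges almost surely, from every nonzero residual, for all large $n$. No uniform bound on the condition number is asserted here.

**Example 5.3 (tensor products).** Let
$$a(z)=\frac{(1+\rho/z)(1+\rho z)^2}{(1+\rho)^3},\qquad 0<\rho<1.$$
On the unit circle this is a positive multiple of $1+\rho z$. Thus $g<0$, and the curve iteration converges for all sufficiently small weights and every $n$.

Now consider $a(z_1)a(z_2)$ at $\rho=1$. On a circle of radius $R\ne1$, the function $a$ has nonzero winding number and so takes a negative value. It also takes a positive value on every circle. If both radii equal $1$, then $a(e^{i\phi})^2=\cos^6(\phi/2)e^{i\phi}$ has negative real part at $\phi=2\pi/3$.

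The surface constant $g$ is therefore positive, and it remains so for $\rho$ close to $1$. For the weights in Theorem 4.5, with $\omega_0$ small enough, the surface iteration diverges almost surely although both curve iterations converge.

**Example 5.4 (B-splines).** Let $N_\ell$ be the B-spline with knots $0,1,\dots,\ell$. Use the basis $N_\ell(\cdot-j)$ and the off-centre parameters $t_i=i+m$, where $m=\lfloor\ell/3\rfloor$. Adjust $n$ consecutive control points. Then $a_l=N_\ell(l+m)$, and $B$ is nonsingular by the Schoenberg–Whitney theorem. We claim that $g>0$ for all large $\ell$, so that the divergence conclusions of Theorem 4.1 apply.

Otherwise, for infinitely many $\ell$, we have $\operatorname{Re}a\ge0$ on some circle $|z|=e^{\sigma_\ell}$. By (4.1), $a_le^{l\sigma_\ell}\le2$ for all $l$. Now $N_\ell$ is the symmetric unimodal density of a sum of $\ell$ uniform variables. Its values at $\lceil\ell/6\rceil$ and $\ell-\lceil\ell/6\rceil$ are therefore at least $7^{-\ell}$ for large $\ell$. Hence $\sigma_\ell$ is bounded, and we may assume that $\sigma_\ell\to\sigma$.

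Put $\varphi(s)=(e^s-1)/s$. Poisson summation gives
$$a(e^s)=e^{-ms}\sum_{\nu\in\mathbb Z}\varphi(s+2\pi i\nu)^\ell=e^{-ms}\varphi(s)^\ell(1+o(1)),$$
uniformly for $s=\sigma_\ell+i\phi$ with $0\le\phi\le1$. The continuous argument of the left side stays in $[-\pi/2,\pi/2]$. Dividing it by $\ell$ shows that $e^{-i\phi/3}\varphi(\sigma+i\phi)$ is real for these $\phi$, and hence for all real $\phi$. This would make $e^{\sigma x}\mathbf 1_{[0,1]}(x)$ symmetric about $1/3$, which is false.

## 6. Concluding remarks

Total positivity guarantees convergence of ordinary PIA and of the expectation of randomized PIA. It guarantees neither convergence of the expected error nor almost sure convergence. The least-squares method of [4] is unaffected by these examples, since each of its steps is a descent step for one fixed convex quadratic. That formulation therefore supplies a stability which an NTP basis alone does not.

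Three limits of the results should be noted.

1. For the Bernstein basis, we prove divergence of the expected error only. Almost sure divergence remains open, and the proof gives no practical value of $n_0$.

2. The almost sure rate for Toeplitz systems is proved for small weights. When $g>0$, larger weights are covered only in mean square. When $g=0$, the results do not decide convergence.

3. The B-spline counterexample uses high degree and off-centre parameters. We do not decide the case of cubic B-splines with arbitrary knots and parameters.

## References

[1] H. Lin, H. Bao and G. Wang, Totally positive bases and progressive iteration approximation, *Comput. Math. Appl.* 50 (2005), 575–586.

[2] L. Lu, Weighted progressive iteration approximation and convergence analysis, *Comput. Aided Geom. Design* 27 (2010), 129–137.

[3] H. Lin, Local progressive-iterative approximation format for blending curves and patches, *Comput. Aided Geom. Design* 27 (2010), 322–339.

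[4] N.-C. Wu and C. Liu, Randomized progressive iterative approximation for B-spline curve and surface fittings, arXiv:2212.06398.

[5] C. Deng and H. Lin, Progressive and iterative approximation for least squares B-spline curve and surface fitting, *Comput.-Aided Design* 47 (2014), 32–44.

[6] D. Cen, W. Zhang and J. Zhong, A randomized progressive iterative regularization method for data fitting problems, arXiv:2506.03526.

[7] D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, *Math. Oper. Res.* 35 (2010), 641–654.

[8] M. Griebel and P. Oswald, Greedy and randomized versions of the multiplicative Schwarz method, *Linear Algebra Appl.* 437 (2012), 1596–1610.

[9] A. Frommer and D. B. Szyld, On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757.

[10] E. Carson and Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis, arXiv:2609.15605.

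[11] J. C. Strikwerda, A probabilistic analysis of asynchronous iteration, *Linear Algebra Appl.* 349 (2002), 125–154.

[12] R. J. Deissler, Noise-sustained structure, intermittency, and the Ginzburg–Landau equation, *J. Stat. Phys.* 40 (1985), 371–395.

[13] B. F. Farrell and P. J. Ioannou, Generalized stability theory. Part II: Nonautonomous operators, *J. Atmos. Sci.* 53 (1996), 2041–2053.

[14] B. Sandstede and A. Scheel, Absolute and convective instabilities of waves on unbounded and large bounded domains, *Physica D* 145 (2000), 233–277.

[15] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.

[16] S. Cooper and S. Waldron, The eigenstructure of the Bernstein operator, *J. Approx. Theory* 105 (2000), 133–165.

[17] W. Gautschi, *Orthogonal Polynomials: Computation and Approximation*, Oxford University Press, 2004.

[18] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

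[19] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[20] A. Böttcher and S. M. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*, SIAM, 2005.
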